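# Online False Discovery Rate Control in Arbitrary Order: An Exploration-Based Approach to Competing with Benjamini–Hochberg

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multiple testing, each hypothesis must be rejected or retained before the next one arrives. Online procedures that control the false discovery rate (FDR) are sensitive to the order of the hypotheses, and it has not been known how many discoveries of the offline Benjamini–Hochberg (BH) procedure can be recovered when the order is arbitrary. We present a randomized procedure that explores test levels at a rate paid for by its expected discoveries. The procedure (1) controls the FDR at level $\alpha$, at every time and in the long run, whenever null p-values are valid given the past, and (2) on every sequence and for every $\beta\le\alpha$, recovers in expectation nearly a $1-\beta/(2\alpha)$ fraction of the discoveries of BH at level $\beta$, up to a logarithmic additive term. We prove that this fraction is optimal. In particular, the best competitive ratio against BH at the same level is $1/2$. If recovery must hold with high probability, the optimal fraction is $1-\beta/\alpha$.

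## 1 Introduction

Experimentation platforms, fraud detectors, and scientific databases test long streams of hypotheses and act on each result immediately. The standard error criterion in these contexts is the false discovery rate. When all p-values are available at once, it is controlled by the BH procedure [3]. When they arrive one at a time, it is usually controlled by descendants of alpha-investing [10, 14, 18], which spend an error budget on each test and earn some of it back with each discovery.

The power of these procedures depends on the order of the stream. For example, suppose a platform spends a year testing ineffective changes and then tests a large family of effective ones. At the end, BH sees many small p-values and rejects them. An alpha-investing rule reaches the same p-values with its budget depleted, and may reject none. This sensitivity is well documented [14, 19, 22]. It has not been known how much of the loss is due to the existing procedures and how much is the price of deciding online.

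Prior approaches to this gap either (1) assume that the stream follows a probabilistic model [2, 6, 11, 14], (2) allow decisions to be postponed or revised [8, 9, 22], or (3) give up exact FDR control [13]. *We ask which fraction of the discoveries of BH can be recovered on every sequence by a procedure that makes irrevocable decisions and controls the FDR exactly.*

### 1.1 Our Contributions

We formalize this question through a competitive ratio (Section 2) and determine its value. The procedure runs at level $\alpha$, does not know the horizon, and is compared with BH at level $\beta\le\alpha$.

| Recovery guarantee | FDR requirement | Best competitive ratio |
|---|---|---|
| In expectation | At every time and in the long run | $1-\frac{\beta}{2\alpha}$ |
| With high probability | At every time | $1-\frac{\beta}{\alpha}$ |
| In expectation | At every time ($\alpha\le 2/5$) | Between $1-\frac{\beta}{2\alpha}$ and $1-\frac{\beta}{\alpha+\sqrt{\alpha^2+\beta^2}}$ |

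Our starting point is the data collection framework of Keswani, Mehrotra, and Celis [15] for classification with partial feedback. That framework keeps a weight for each point of the domain and exploits the points whose weight is large. It accepts other points at random, and ties the number of these exploratory acceptances to the number of confident ones so that an FDR constraint is preserved. We apply this idea to the axis of p-values (Section 3). No labels are ever observed in our setting, so we fund exploration by the *expected* number of discoveries.

The resulting procedure controls the FDR without independence assumptions on the p-values (Theorem 4.1). It approaches the ratios above for all $\beta$ and all horizons at once (Theorem 4.2). Our impossibility results hold for all online procedures, even those that are valid only for independent p-values with uniform nulls (Theorem 4.3). Finally, both randomization and an additive term of order $\log\log n$ are necessary (Theorem 4.4).

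### 1.2 Related Works

Javanmard and Montanari [14] bound the power of their LORD procedure in a mixture model. Chen and Arias-Castro [6] show that LORD matches BH to first asymptotic order in a sparse mixture model. In both works the non-nulls are placed at random. Gang, Sun, and Wang [11] and Ao et al. [2] compete with oracles defined by local false discovery rates, which also requires a model of the stream.

A second line of work approaches BH by relaxing the online requirement. Zrnic et al. [22] test in batches, and Fisher [9] allows decision deadlines. Fischer, Xu, and Ramdas [8] observe that no existing online procedure generalizes BH, and obtain one that does by allowing retained hypotheses to be rejected later. Our decisions are immediate and final.

The closest work is that of Hao et al. [13]. They show that deterministic procedures suffer linear regret under a weighted loss, and they reduce this regret through randomization. Their method controls the FDR asymptotically on stationary streams and permits some inflation after adversarial cold starts. We allow no inflation. To our knowledge, no earlier procedure with irrevocable decisions and FDR control was known to recover a fraction of BH's discoveries, independent of $\alpha$, on every sequence.

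## 2 Model, Error Control, and Benchmark

### 2.1 Streams and False Discovery Rate

At round $t=1,2,\dots$, a p-value $p_t\in[0,1]$ arrives. The unobserved label $\theta_t$ equals $1$ if the hypothesis is null and $0$ otherwise. We call $(p_t,\theta_t)_{t\ge1}$ the *data* and write $(\mathcal F_t)$ for its filtration.

An *online procedure* decides whether to reject hypothesis $t$ using $p_1,\dots,p_t$ and internal coins that are independent of the data. Let $R_n\subseteq[n]$ be the set of rejections in the first $n$ rounds, and let
$$\mathrm{FDP}_n=\frac{\sum_{t\in R_n}\theta_t}{\max\{|R_n|,1\}}.$$

**Assumption 2.1 (Valid p-values).** *For all $t$ and $x\in[0,1]$, $\Pr[\theta_t=1,\ p_t\le x\mid\mathcal F_{t-1}]\le x$.*

This assumption places no restriction on the non-nulls. It holds in particular for *classical streams*, in which the labels are fixed, the p-values are independent, and the null p-values are uniform.

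**Definition 2.2 (FDR control).** For a class of streams, we consider two requirements:

- **(V1)** $\mathbb E[\mathrm{FDP}_n]\le\alpha$ for every $n$ and every stream in the class.
- **(V2)** $\mathbb E[\limsup_n\mathrm{FDP}_n]\le\alpha$ for every stream in the class.

(V1) is the usual criterion. (V2) is its long-run counterpart, and it is weaker than the bound on $\mathbb E[\sup_n\mathrm{FDP}_n]$ studied in [8]. Throughout, $0<\beta\le\alpha\le1/2$.

### 2.2 The Offline Benchmark

For $p\in[0,1]^n$, let $N(x)=|\{t\le n:p_t\le x\}|$. Let $k$ be the largest integer in $\{0,\dots,n\}$ with $N(\beta k/n)\ge k$. BH at level $\beta$ rejects the set $\mathrm{BH}_\beta(p)=\{t:p_t\le\beta k/n\}$, which has exactly $k$ elements.

**Definition 2.3 (Competitive ratio).** A procedure is *$c$-competitive in expectation* at level $\beta$ if there is a function $e(n)=o(n)$ such that, for all $n$ and $p\in[0,1]^n$,
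$$\mathbb E\,|R_n\cap \mathrm{BH}_\beta(p)|\ \ge\ c\,|\mathrm{BH}_\beta(p)|-e(n).$$
It is *$c$-competitive with high probability* if this inequality holds without the expectation with probability $1-o(1)$, uniformly in $p$.

Here the randomness is over the coins only. We count common discoveries because $\mathbb E|R_n|$ alone is uninformative: rejecting everything with probability $\alpha$ controls the FDR. Allowing any $e(n)=o(n)$ strengthens our impossibility results. Our procedure has a much smaller additive term.

## 3 Our Framework

The inputs are $\alpha$, an accuracy $\varepsilon\in(0,1/10]$, and an integer number of layers $1\le L\le1/\varepsilon$. Define
$$\alpha'=(1-3\varepsilon)\alpha,\qquad a_\ell=\frac{2\alpha'\ell}{L+1}\quad(\ell\in[L]),\qquad \eta=\frac{\varepsilon^2\alpha}{200\ln(1/(\varepsilon\alpha))}.$$
The candidate test levels are $u_j=(1+\varepsilon)^{-j}$ for $j\ge0$. Layer $\ell$ aims at FDR $a_\ell$, and the average of the $a_\ell$ is $\alpha'$.

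---

**Algorithm 1: Online Testing with Self-Financed Exploration**

1. Draw $\ell^\star$ uniformly from $[L]$. Set $W^\ell_{1,j}=\frac{\eta\varepsilon}{(j+1)(j+2)}$ for all $\ell$ and $j$.

For $t=1,2,\dots$:

2. *Form the rejection curves.* For $x\in[0,1]$, set $r_t^{L+1}(x)=1$. For $\ell=L,\dots,1$, set
$$T^\ell_t(x)=\sum_{j:\,u_j\ge x}W^\ell_{t,j},\qquad r^\ell_t(x)=r^{\ell+1}_t(x)\,\frac{T^\ell_t(x)}{1+T^\ell_t(x)},\qquad q^\ell_t=r_t^{\ell+1}-r^\ell_t .$$
3. *Explore or exploit.* Draw $U_t$ uniformly from $[0,1]$, and reject if $U_t<r_t^{\ell^\star}(p_t)$.
4. *Update the weights.* For all $\ell$ and $j$, set
$$W^\ell_{t+1,j}=W^\ell_{t,j}\left(1+\eta\, q^\ell_t(p_t)\,\mathbb I[p_t\le u_j]-\frac{\eta}{a_\ell}\int_0^{u_j}q^\ell_t(x)\,dx\right).$$

---

**Exploration and exploitation (Steps 2–3).** Consider $L=1$, so that $r_t=T_t/(1+T_t)$. Where the weight $T_t(x)$ is large, the procedure exploits and rejects with probability close to one. Where it is small, the procedure explores and rejects with a small positive probability. This is a smooth version of the partition in [15]. Since $r_t$ is non-increasing, Step 3 compares $p_t$ with a random test level that is fixed before $p_t$ is seen.

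**Weight update (Step 4).** For $L=1$, $q_t(x)$ is the probability of missing a p-value at $x$. Level $u_j$ gains weight for the discoveries it would have added, and loses weight for the additional error budget it would have used. The weights depend on the p-values and never on the coins.

**Layers.** Layer $\ell$ keeps a part of the rejections of layer $\ell+1$, and $q^\ell_t$ is the part that it drops. These parts are disjoint, which allows the layers to share one bound on missed discoveries.

**Computation.** If $n$ and $1/\beta$ are at most $n_{\max}$, one can discard the levels below $n_{\max}^{-2}$. The guarantees are unaffected, and each round takes $O(L\varepsilon^{-1}\log n_{\max})$ arithmetic operations.

We will use the following consequence of $L+1\le2/\varepsilon$, $\alpha'\ge0.7\alpha$, and $\ln(1/(\varepsilon\alpha))\ge\ln20$:
$$\eta\le\eta/a_\ell\le\kappa:=\varepsilon/400\qquad\text{for all }\ell. \tag{1}$$
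In particular, the weights remain positive and summable.

## 4 Theoretical Results

Our first result shows that exploration does not inflate the FDR. All proofs appear in Section 5.

**Theorem 4.1 (FDR control).** *Algorithm 1 satisfies (V1) and (V2) for all streams that satisfy Assumption 2.1. Moreover, $\mathbb E[\mathrm{FDP}_\tau]\le\alpha$ for every finite time $\tau$ that is a function of the data.*

Our next result makes no assumption on the stream.

**Theorem 4.2 (Recovery of the BH discoveries).** *Fix any $n$, $\beta$, and $p\in[0,1]^n$ with $k=|\mathrm{BH}_\beta(p)|\ge1$. Algorithm 1 satisfies*
$$\mathbb E\,|\mathrm{BH}_\beta(p)\setminus R_n|\ \le\ (1+6\varepsilon)\,\frac{L+1}{2L}\cdot\frac{\beta}{\alpha}\,k\ +\ \frac{2L}{\eta}\ln\frac{9k\ln^2(en/\beta)}{\varepsilon^3}.$$
*If $L=1$, then with probability at least $1-\zeta$, $|\mathrm{BH}_\beta(p)\setminus R_n|$ exceeds this bound by at most $\sqrt{k\ln(1/\zeta)/2}$.*

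As $\varepsilon\to0$, the choice $L=\lfloor1/\varepsilon\rfloor$ gives ratios approaching $1-\beta/(2\alpha)$ in expectation. The choice $L=1$ gives ratios approaching $1-\beta/\alpha$ with high probability. For fixed parameters, the additive term is $O(\log k+\log\log n)$, so it is negligible once $k/\log\log n\to\infty$.

Neither ratio can be improved.

**Theorem 4.3 (Optimality).** *Consider any online procedure, and let (V1) and (V2) refer to classical streams only.*

*(a) If it satisfies (V2) and is $c$-competitive in expectation, then $c\le1-\beta/(2\alpha)$.*

*(b) If it satisfies (V1) and is $c$-competitive with high probability, then $c\le1-\beta/\alpha$.*

*(c) If it satisfies (V1), is $c$-competitive in expectation, and $\alpha\le2/5$, then $c\le1-\beta/\big(\alpha+\sqrt{\alpha^2+\beta^2}\big)$.*

Letting $\beta/\alpha\to0$ in part (c) shows that the coefficient $1/2$ in the missed fraction is optimal under (V1) alone. Our final result explains two other features of Algorithm 1.

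**Theorem 4.4 (Necessity of randomization and of an additive term).**

*(a) Suppose a deterministic procedure satisfies (V1) for all streams that satisfy Assumption 2.1. For every $n\ge4/\beta$, there is a $p\in[0,1]^n$ with $|\mathrm{BH}_\beta(p)|\ge n-2/\beta$ on which it rejects nothing.*

*(b) Suppose a procedure satisfies (V1) for classical streams. For infinitely many $n$, there is a $p\in[0,1]^n$ with $|\mathrm{BH}_\beta(p)|\ge(1-o(1))\frac{\ln\ln n}{2\ln(6/\beta)}$ on which it rejects nothing with probability at least $1-\alpha-o(1)$.*

**Key proof technique.** The analysis rests on an accounting identity (Lemma 5.1): the total weight of a layer is proportional to its unspent error budget. Because weights are positive, the layer never overspends. Because exploration probabilities are at most the total weight, no single round contributes more than an $\eta$ fraction of the budget earned so far. This second property makes the expected number of false rejections concentrate at every scale. It replaces the independence and monotonicity conditions used in [14, 18].

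## 5 Proofs

### 5.1 Proof of Theorem 4.1

Fix a layer $\ell$ and omit it from the notation, so that $a=a_\ell$. Define
$$\rho_t=r_t(p_t),\qquad c_t=\int_0^1r_t(x)\,dx,\qquad B_n=\varepsilon+\sum_{t\le n}\rho_t,\qquad A_n=\sum_{t\le n}c_t,\qquad V_n=\sum_{t\le n}\theta_t\rho_t .$$
The proof uses two lemmas.

**Lemma 5.1 (Exploration is self-financed).** *For all $n\ge0$, $\sum_jW_{n+1,j}=\eta(B_n-A_n/a)$. Consequently, $A_n\le aB_n$, and $r_{n+1}(x)\le\min\{1,\eta B_n\}$ for all $x$.*

**Lemma 5.2 (Concentration at all scales).** *Under Assumption 2.1, $\mathbb E[\sup_nV_n/B_n]\le a+\varepsilon\sqrt{a\alpha}$.*

*Proof of Theorem 4.1 assuming Lemmas 5.1 and 5.2.* Condition on the data and on $\ell^\star=\ell$, and write $\mathbb E'$ for the conditional expectation. The rejections are now independent, with probabilities $\rho_t$.

Fix $t\le n$ and let $S=|R_n\setminus\{t\}|$. Its mean is $h=B_n-\varepsilon-\rho_t$, and
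$$\mathbb E'\frac1{1+S}=\int_0^1\mathbb E'(1-y)^S\,dy\le\int_0^1e^{-hy}\,dy\le\min\Big\{1,\frac1h\Big\}\le\frac{1+\varepsilon}{h+\varepsilon}.$$
By Lemma 5.1, $h+\varepsilon=B_n-\rho_t\ge(1-\eta)B_n$. Hence, for every $n$,
$$\mathbb E'[\mathrm{FDP}_n]=\sum_{t\le n}\theta_t\rho_t\,\mathbb E'\frac1{1+|R_n\setminus\{t\}|}\ \le\ Q:=\frac{1+\varepsilon}{1-\eta}\,\sup_m\frac{V_m}{B_m}. \tag{2}$$
This also covers $n=\tau$, which is fixed under the conditioning.

We next show that $\mathbb E'[\limsup_n\mathrm{FDP}_n]\le Q$.

- If $B_n$ is bounded, there are almost surely finitely many rejections. Then $\mathrm{FDP}_n$ converges, and the claim follows from (2) by dominated convergence.
- If $B_n\to\infty$, note that $\sum_t\rho_t/B_t^2\le1/\varepsilon$. Kolmogorov's strong law gives $|R_n|/B_n\to1$ and $(\sum_{t\in R_n}\theta_t-V_n)/B_n\to0$ almost surely. Thus $\limsup\mathrm{FDP}_n=\limsup V_n/B_n\le Q$.

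Finally, we average over the data and $\ell^\star$. Lemma 5.2 and Jensen's inequality give
$$\mathbb E[Q]\le\frac{1+\varepsilon}{1-\eta}\big(\alpha'+\varepsilon\sqrt{\alpha'\alpha}\big)\le\frac{(1+\varepsilon)(1-2\varepsilon)}{1-\eta}\,\alpha\le\alpha.\qquad\blacksquare$$

#### 5.1.1 Proof of Lemma 5.1

Step 2 gives $q^\ell_t=r^{\ell+1}_t/(1+T^\ell_t)$, so $q_tT_t=r_t$. Summing Step 4 over $j$ and exchanging the sum and the integral,
$$\sum_jW_{t+1,j}-\sum_jW_{t,j}=\eta\,q_t(p_t)T_t(p_t)-\frac\eta a\int_0^1q_t(x)T_t(x)\,dx=\eta\Big(\rho_t-\frac{c_t}a\Big).$$
The initial weights sum to $\eta\varepsilon$, which proves the identity. Positivity of the weights gives $A_n\le aB_n$. Also, $r_{n+1}(x)\le T_{n+1}(x)\le\sum_jW_{n+1,j}\le\eta B_n$. $\blacksquare$

#### 5.1.2 Proof of Lemma 5.2

**Step 1 (Reduction to a martingale).** The function $r_t$ is $\mathcal F_{t-1}$-measurable and is a nonnegative combination of the indicators $\mathbb I[x\le u_j]$. Therefore Assumption 2.1 gives $\mathbb E[\theta_t\rho_t\mid\mathcal F_{t-1}]\le c_t$. Define the martingale
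$$Y_n=\sum_{t\le n}\frac{\theta_t\rho_t-\mathbb E[\theta_t\rho_t\mid\mathcal F_{t-1}]}{B_{t-1}},\qquad Y^*=\sup_n|Y_n|.$$
Summation by parts yields
$$V_n-A_n\le\sum_{t\le n}B_{t-1}(Y_t-Y_{t-1})=B_{n-1}Y_n-\sum_{t<n}(B_t-B_{t-1})Y_t\le2B_nY^*.$$
Since $A_n\le aB_n$, we obtain $\sup_nV_n/B_n\le a+2Y^*$.

**Step 2 (Bounding the variance).** Let $f(b)=\min\{1,\eta b\}/b^2$, which is decreasing. Lemma 5.1 gives $\rho_t\le\min\{1,\eta B_{t-1}\}$. Hence the conditional variance of $Y_t-Y_{t-1}$ is at most $f(B_{t-1})c_t$.

Let $D_t=aB_t-A_t\ge0$, so that $c_t=a(B_t-B_{t-1})+(D_{t-1}-D_t)$. Because $f(B_t)$ is non-increasing in $t$, summation by parts gives
$$\sum_{t\le n}f(B_{t-1})(D_{t-1}-D_t)\le f(B_0)D_0\le a\eta .$$
Next, $B_t\le(1+\eta)B_{t-1}$ and $b^2f(b)$ is non-decreasing. So $f(B_{t-1})\le(1+\eta)^2f(b)$ for all $b\in[B_{t-1},B_t]$. With $\Lambda=\ln(1/(\eta\varepsilon))\ge3$, it follows that
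$$\sum_{t\le n}f(B_{t-1})c_t\le a\eta+a(1+\eta)^2\int_\varepsilon^\infty f(b)\,db=a\eta\big(1+(1+\eta)^2(\Lambda+1)\big)\le2a\eta\Lambda .$$

**Step 3 (Completing the proof).** Doob's inequality gives $\mathbb E[(Y^*)^2]\le8a\eta\Lambda$, so $\mathbb E[2Y^*]\le\sqrt{32a\eta\Lambda}$. Let $\lambda=\ln(1/(\varepsilon\alpha))\ge\ln20$. Then $\Lambda\le3\lambda+\ln(200\lambda)\le6\lambda$, and therefore $32\eta\Lambda\le\varepsilon^2\alpha$. $\blacksquare$

### 5.2 Proof of Theorem 4.2

**Step 1 (Choosing a level).** Let $j$ be the largest index with $u_j\ge\beta k/n$. Then
$$u_j\le(1+\varepsilon)\beta k/n\qquad\text{and}\qquad j+2\le(2/\varepsilon)\ln(en/\beta).$$
If $k':=N(u_j)$ exceeds $k$, then the maximality of $k$ gives $N(\beta k'/n)<k'=N(u_j)$, and so $\beta k'/n<u_j$. In either case $N(u_j)\le2k$.

**Step 2 (Bounding one layer).** Fix $\ell$ and write
$$b^\ell_t=q^\ell_t(p_t)\,\mathbb I[p_t\le u_j]\in[0,1],\qquad d^\ell_t=\frac1{a_\ell}\int_0^{u_j}q^\ell_t(x)\,dx\in[0,1/a_\ell].$$
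If $p_t\le u_j$, then $W^\ell_{t,j}\,q^\ell_t(p_t)\le T^\ell_t(p_t)\,q^\ell_t(p_t)\le1$. Thus $W^\ell_{t,j}$ grows by at most $\eta$ in such a round, and it does not grow in any other round. By Step 1,
$$\ln\frac{W^\ell_{n+1,j}}{W^\ell_{1,j}}\le\ln\Big(1+\frac{2k(j+2)^2}{\varepsilon}\Big)\le\Gamma:=\ln\frac{9k\ln^2(en/\beta)}{\varepsilon^3}.$$

For a lower bound, we use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Together with $(b^\ell_t-d^\ell_t)^2\le b^\ell_t+d^\ell_t/a_\ell$ and (1), this gives
$$\ln\big(1+\eta(b^\ell_t-d^\ell_t)\big)\ge\eta(1-\kappa)b^\ell_t-\eta(1+\kappa)d^\ell_t .$$
Summing over $t$ and comparing the two bounds,
$$\sum_{t\le n}b^\ell_t\le\frac{1+\kappa}{1-\kappa}\sum_{t\le n}d^\ell_t+\frac{\Gamma}{\eta(1-\kappa)}. \tag{3}$$

**Step 3 (Combining the layers).** Given $\ell^\star$, hypothesis $t$ is retained with probability $\sum_{\ell\ge\ell^\star}q^\ell_t(p_t)$. Since $\Pr[\ell^\star\le\ell]=\ell/L$,
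$$\mathbb E\,|\mathrm{BH}_\beta(p)\setminus R_n|\le\sum_{\ell}\frac\ell L\sum_{t\le n}b^\ell_t .$$
The ratio $\frac{\ell}{La_\ell}=\frac{L+1}{2L\alpha'}$ does not depend on $\ell$, and $\sum_\ell q^\ell_t\le1$. Hence
$$\sum_\ell\frac\ell L\sum_{t\le n}d^\ell_t\le\frac{L+1}{2L\alpha'}\,nu_j\le\frac{1+\varepsilon}{1-3\varepsilon}\cdot\frac{L+1}{2L}\cdot\frac\beta\alpha\,k .$$
The first claim now follows from (3), because
$$\frac{(1+\kappa)(1+\varepsilon)}{(1-\kappa)(1-3\varepsilon)}\le1+6\varepsilon\qquad\text{and}\qquad\frac{1}{1-\kappa}\sum_\ell\frac\ell L\le2L.$$
For $L=1$, the number of missed discoveries is a sum of $k$ independent indicators. Hoeffding's inequality gives the second claim. $\blacksquare$

### 5.3 Proof of Theorem 4.3

We may assume $c\in[0,1]$, and we write $\delta=1-c$.

Fix $u\in(0,\beta)$ and parameters $z_t\in[u,1]$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Independently, make hypothesis $t$ non-null with probability
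$$\pi_t=\frac{u/z_t-u}{1-u}\le \frac u{z_t}.$$
Set $p_t=u\xi_t$ if it is non-null, and $p_t=\xi_t$ otherwise. This stream has three properties:

1. Given the labels, it is classical. So (V1) and (V2) carry over by averaging.
2. $\Pr[p_t\le u]=u/z_t$.
3. Given all the p-values, the labels are independent, and hypothesis $t$ is null with probability at least $(1-\pi_t)z_t\ge z_t-u$.

Call $p_t$ *small* if $p_t\le u$. Let $M_n$ be the number of small p-values in the first $n$ rounds that are not rejected. Call the procedure *active at $m$* if $|R_m|\ge m^{2/3}$.

**Lemma 5.3 (Activity forces false discoveries).** *Let $n\ge m\ge(2/u)^6$ and $z=\min_{\sqrt m<t\le n}z_t$. The probability that the procedure is active at $m$ and $\mathrm{FDP}_n<z-2u$ is at most $\exp(-u^2m^{2/3}/4)$.*

**Lemma 5.4 (Competitiveness limits misses).** *Let $K_n=\max\{\sum_{t\le n}u/z_t,\ nu/(\beta-u)\}$. If the procedure is $c$-competitive in expectation, then $\mathbb E[M_n]\le\delta K_n+o(n)$. If it is $c$-competitive with high probability, then $M_n\le\delta K_n+o(n)$ with probability $1-o(1)$. The error terms are uniform in $(z_t)$.*

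*Proof of Theorem 4.3 assuming Lemmas 5.3 and 5.4.*

**Part (a).** Fix an integer $G$ and take $u\le2\alpha/G$. The stream consists of infinitely many stages. Stage $i$ starts after round $n_{i-1}$, where $n_0=0$, and ends at round $n_i$. It consists of phases $g=G,G-1,\dots,1$ in this order. Phase $g$ has length $g(n_{i-1}+1)^2$ and parameter $z^{(g)}=2\alpha g/G$.

Each phase of stage $i$ contains $(1+o(1))\frac{n_iu}{\alpha(G+1)}$ small p-values in expectation. By Hoeffding's inequality and the Borel–Cantelli lemma, the same holds almost surely. Since $\beta\le\alpha$, we have $K_{n_i}=n_iu/(\beta-u)$ for large $i$.

Let $\Psi=\limsup_n\mathrm{FDP}_n$, and let $m$ be the last round of phase $g$ in stage $i$. All rounds in $(\sqrt m,m]$ lie in stage $i$ and have parameter at least $z^{(g)}$. If $z^{(g)}>\Psi+2u$, then $\mathrm{FDP}_m<z^{(g)}-2u$ for all large $i$. By Lemma 5.3 and the Borel–Cantelli lemma, the procedure is then almost surely inactive at $m$ for all large $i$. It therefore misses all but $o(n_i)$ of the small p-values in this phase.

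At most $G(\Psi+2u)/(2\alpha)$ indices $g$ satisfy $z^{(g)}\le\Psi+2u$. Hence, almost surely,
$$\liminf_i\frac{M_{n_i}}{n_i}\ge\frac{uG}{\alpha(G+1)}\Big(1-\frac{\Psi+2u}{2\alpha}\Big).$$
Fatou's lemma, Lemma 5.4, and $\mathbb E[\Psi]\le\alpha$ give
$$\frac{\delta}{\beta-u}\ge\frac{G}{\alpha(G+1)}\Big(\frac12-\frac u\alpha\Big).$$
Letting $u\to0$ and then $G\to\infty$ yields $\delta\ge\beta/(2\alpha)$.

**Part (b).** Let $z_t=z\in(\alpha,1)$ for all $t$, and take $u<(z-\alpha)/2$. By (V1) and Lemma 5.3, the procedure is active at $n$ with probability at most $\alpha/(z-2u)+o(1)$. So $M_n\ge nu/z-o(n)$ with probability bounded away from zero. Lemma 5.4 then gives $\delta\ge(\beta-u)/z$. Let $u\to0$ and then $z\to\alpha$.

**Part (c).** Fix $G$ and take $u\le1/G$. Let $n_g=s^{2^g}$ for $g=1,\dots,G$, where $s\to\infty$. The stream has phases $g=1,\dots,G$ in this order. Phase $g$ ends at round $n_g$ and has parameter $g/G$.

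Let $E_g$ be the event that the procedure is active at $n_g$. The number of small p-values up to $n_g$ concentrates around $(1+o(1))n_guG/g$, and outside $E_g$ at most $n_g^{2/3}$ of them are rejected. Lemma 5.4 therefore gives
$$\Pr[E_g]\ge1-\delta\max\Big\{1,\frac{g/G}{\beta-u}\Big\}-o(1).$$
Apply Lemma 5.3 with $m=n_g$ and $n=n_G$ for each $g$. With probability $1-o(1)$,
$$\mathrm{FDP}_{n_G}+2u\ \ge\ \max_g\frac gG\,\mathbb I[E_g]\ \ge\ \frac1G\sum_g\mathbb I[E_g].$$
Take expectations, and let $s\to\infty$, $u\to0$, and $G\to\infty$ in this order. By (V1),
$$\alpha\ge J(\delta):=\int_0^1\big(1-\delta\max\{1,z/\beta\}\big)_+\,dz .$$
Let $\delta_0=\beta/(\alpha+\sqrt{\alpha^2+\beta^2})$. Since $\alpha\le2/5$, we have $\beta/\delta_0\le1$, and so $J(\delta_0)=\beta(1-\delta_0^2)/(2\delta_0)=\alpha$. As $J$ is strictly decreasing on $[0,1]$, it follows that $\delta\ge\delta_0$. $\blacksquare$

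#### 5.3.1 Proof of Lemma 5.3

Condition on the p-values and the coins, and suppose that the procedure is active at $m$. The set $S=\{t\in R_n:t>\sqrt m\}$ satisfies
$$|S|\ge(1-m^{-1/6})|R_n|\ge m^{2/3}/2 .$$
By property 3 and Hoeffding's inequality, at least a $z-3u/2$ fraction of $S$ is null, except with probability $\exp(-u^2|S|/2)$. In that case, $\mathrm{FDP}_n\ge z-3u/2-m^{-1/6}\ge z-2u$. $\blacksquare$

#### 5.3.2 Proof of Lemma 5.4

Condition on $p_1,\dots,p_n$, and let $N$ be the number of small p-values among them. Define
$$K=\max\{N,\lceil nu/(\beta-u)\rceil\},\qquad n'=\lfloor\beta K/u\rfloor .$$
Then $n+K\le n'=O(n)$. Extend the sequence to $p'\in[0,1]^{n'}$ by appending $K-N$ zeros, followed by ones. This does not change the first $n$ decisions.

The sequence $p'$ has $K$ small entries, and $\beta K/n'\ge u$. Hence $k=|\mathrm{BH}_\beta(p')|\ge K$, and $\mathrm{BH}_\beta(p')$ contains all small entries. In particular,
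$$M_n\le|\mathrm{BH}_\beta(p')\setminus R_{n'}| .$$

To bound $k$, let $\Delta=\sup_{v\in[u,1]}\big(|\{t\le n:u<\xi_t\le v\}|-n(v-u)\big)$. Every element of $\mathrm{BH}_\beta(p')$ that is not small is an original entry with $p_t=\xi_t\in(u,\beta k/n']$. Therefore
$$k\le K+n'(\beta k/n'-u)+\Delta\le K+\beta(k-K)+1+\Delta,$$
and so $k\le K+2(1+\Delta)$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E[\Delta]=O(\sqrt n)$. Also, $\mathbb E|K-K_n|=O(\sqrt n)$, because $N$ is a sum of independent indicators. Both claims follow by applying Definition 2.3 to $p'$ and averaging over $p_1,\dots,p_n$. $\blacksquare$

### 5.4 Proof of Theorem 4.4

**Part (a).** Let $u=\beta/2$. Until the first rejection, generate round $t$ as follows.

- If the procedure would reject $p_t=u$, the hypothesis is null. Its p-value is $u$ with probability $u$, and $1$ otherwise.
- Otherwise, the hypothesis is non-null and $p_t=u$.

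After the first rejection, all hypotheses are null with p-value $1$. Assumption 2.1 holds, and every rejection is false.

Let $p$ be the trajectory on which all null p-values equal $1$, and suppose it has $m$ nulls in its first $n$ rounds. Every other trajectory contains a rejection. So (V1) implies that $p$ contains no rejection and that $(1-u)^m\ge1/2$. Thus $m\le2/\beta$. The other $n-m\ge n/2$ entries of $p$ equal $\beta/2$, and BH rejects all of them.

**Part (b).** Let all hypotheses be null, with independent uniform p-values. By (V1), the probability of ever rejecting is at most $\alpha$. So for each $I$, there is an $i\in[I,2I)$ such that the first rejection falls in $(2^i,2^{i+1}]$ with probability at most $1/I$.

Let $n=2^{i+1}$ and $k=\lfloor\ln I/(2\ln(6/\beta))\rfloor$. Let $E$ be the event that at least $k$ p-values in rounds $(n/2,n]$ are at most $\beta k/n$. For large $I$,
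$$\Pr[E]\ge\binom{n/2}{k}\Big(\frac{\beta k}n\Big)^k\Big(1-\frac{\beta k}n\Big)^{n/2}\ge\Big(\frac\beta2\Big)^ke^{-\beta k}\ge\Big(\frac\beta6\Big)^k\ge I^{-1/2}.$$
The event $E$ is independent of the first $n/2$ decisions. Hence $\Pr[R_n\ne\emptyset\mid E]\le\alpha+I^{-1/2}$, and some fixed $p\in E$ satisfies the same bound. For this sequence $|\mathrm{BH}_\beta(p)|\ge k$. Finally, $\ln I=(1+o(1))\ln\ln n$. $\blacksquare$

## 6 Other Related Work

**Error budgets.** Paying for later tests with earlier discoveries is due to Foster and Stine [10]. Their rule and its descendants [1, 14, 18] earn budget when a rejection occurs. Algorithm 1 also earns budget from a small p-value that it happened to miss, in proportion to the probability that it had of rejecting it.

**Randomization in multiple testing.** Xu and Ramdas [21] use randomization to increase the power of online procedures. In the offline two-group model, Nie and Wu [17] show that the optimal power under a bound on the expected FDP can differ from that under a high-probability bound. Our draw of $\ell^\star$ uses the same freedom to let the FDP vary across runs.

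**Online learning.** Step 4 has the form of the Prod update [5]. For $L=1$, the law of the test level is the stationary distribution of a Markov chain. The chain moves from level $v$ to $\max\{v,u_j\}$ at rate $W_{t,j}$, and moves to "no test" at rate $1$. This is the fixed-point method of Blum and Mansour [4] and Gordon, Greenwald, and Marks [12]. Protecting a default action through its weight goes back to [7, 20].

## 7 Discussion and Conclusion

We have determined how much of BH's power survives when hypotheses arrive in an arbitrary order and decisions are final. At the same level, half of its discoveries can be recovered in expectation. We close with the choice of parameters and the limitations of our results.

**Choosing the number of layers.** Many layers give the best expected recovery, but the target $a_{\ell^\star}$ then varies between runs. One layer gives a fixed target and concentrated recovery. Theorem 4.3(b) shows that concentrated recovery necessarily doubles the worst-case missed fraction.

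**Independence of the coins.** Later hypotheses may depend on earlier p-values in any way. However, Theorem 4.1 does not cover hypotheses or stopping rules that react to the procedure's random decisions.

**Remaining gaps.** Under (V1) alone and with $\beta=\alpha\le2/5$, we show only that the best ratio in expectation lies between $1/2$ and $2-\sqrt2\approx0.586$. Our impossibility results concern procedures that do not know the horizon. Finally, the additive term in Theorem 4.2 has a large, unoptimized dependence on $1/\varepsilon$ and $1/\alpha$, so the guarantee is informative only when BH makes many discoveries.
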